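# A SHORT PROOF OF STRONG CONVERGENCE OF A VISCOSITY TYPE INERTIAL SUBGRADIENT EXTRAGRADIENT ALGORITHM FOR EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Yajai, Das, Yajai and Cholamjiak for their viscosity type inertial subgradient extragradient algorithm in real Hilbert spaces. The proof examines only the iterations that fail to reduce the error by a prescribed factor. It needs no preliminary bound on the iterates and no auxiliary lemma on real sequences. Read literally, the published statement is false, as two examples show. We keep or weaken its assumptions and make explicit the two on which its proof relies: the bifunction is pseudomonotone, and the step sizes $b_k$ do not degenerate. For the latter it suffices that $d_k/b_k^2\to0$, where $d_k$ are the viscosity parameters.

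2020 *Mathematics Subject Classification.* 47J25, 47H10, 65K15, 90C33.

*Key words and phrases.* Equilibrium problem, viscosity method, subgradient extragradient algorithm, inertial term, strong convergence.

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $g:H\times H\to\mathbb R$ satisfy $g(x,x)=0$ for all $x$. The equilibrium problem, which goes back to Fan [5], asks for $p\in C$ with
$$g(p,u)\ge0,\qquad\forall u\in C. \tag{1}$$
We write $S=EP(g,C)$ for its solution set. Convex minimization and variational inequalities are special cases of (1).

Tran et al. [16] adapted the extragradient method of Korpelevich [9] to (1). One step of their method is
$$\begin{cases}
y_k=\operatorname{argmin}_{u\in C}\{b\,g(x_k,u)+\frac12\|u-x_k\|^2\},\\
x_{k+1}=\operatorname{argmin}_{u\in C}\{b\,g(y_k,u)+\frac12\|u-x_k\|^2\}.
\end{cases}$$
Hieu [8] replaced $C$ in the second program by a half-space, following Censor et al. [4], and obtained strong convergence by adding a Halpern term [6]. Shehu et al. [14] combined such a term with the inertial extrapolation of Polyak [12].

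Yajai et al. [18] then proposed the algorithm MVISE, recalled in Section 3, in which the Halpern term is replaced by a viscosity term in the sense of Moudafi [11]. Their main result, [18, Theorem 3.6], asserts its strong convergence. The proof uses five preparatory lemmas, a four-term energy function, two lemmas on real sequences and a division into two cases.

The shortest route known to us for theorems of this kind has three stages. One proves that the iterates are bounded. One then derives, for the squared error $s_k$, a recursion
$$s_{k+1}\le(1-\tau_k)s_k+\tau_k\sigma_k .$$
Finally, one verifies the subsequence hypothesis of a lemma of Saejung and Yotkaew [13] or of He and Yang [7]. See Tan et al. [15] for this route with inertial terms. These lemmas combine Xu's lemma [17] with the two-case argument of Maingé [10], so the case analysis is still present in their proofs. Barros et al. [2, Lemma 3.1] recently used a related lemma for Halpern iterations in $\mathbb R^n$, proved by separate arguments for the lower and upper limits.

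In this work we bypass these stages by changing the set of indices that is examined. Maingé looks at the indices where $s_{k+1}>s_k$, and needs another argument when the error is eventually monotone. We look at
$$K=\{k:\ s_{k+1}>(1-\tau_k)s_k\},$$
where $\tau_k$ is a fixed multiple of the viscosity parameter. Outside $K$ the error contracts by definition. On $K$ a single inequality, (9) below, gives boundedness, vanishing of the residual and strong convergence. This choice of $K$, a variant of Maingé's idea, is the simplification offered here. The lemmas below are standard, and we include their proofs.

The statement in [18] needs two corrections. First, its assumption (A5) is worded so that pseudomonotonicity is optional, although the proof uses it. Second, it allows arbitrarily small step sizes $b_k$, although the proof cancels $b_k$ in a passage to the limit. Example 3.4 shows that each omission makes the statement false. Theorem 3.2 contains the corrected statement, for pseudomonotone $g$ and $\inf_k b_k>0$, and also allows $b_k$ to tend to zero slowly.

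## 2. Preliminaries

The bifunction $g$ is *pseudomonotone* on $C$ if $g(x,y)\ge0$ implies $g(y,x)\le0$ for $x,y\in C$. We write $\partial_2g(x,y)$ for the subdifferential of $g(x,\cdot)$ at $y$, and
$$N_C(y)=\{\zeta\in H:\langle\zeta,u-y\rangle\le0,\ \forall u\in C\}$$
for the normal cone at $y\in C$. The metric projection $P_D$ onto a nonempty closed convex set $D$ is nonexpansive, and $p=P_Dx$ if and only if $p\in D$ and $\langle x-p,u-p\rangle\le0$ for all $u\in D$.

We work under the following assumptions.

- **(A1)** For each $x\in H$, $g(x,\cdot)$ is convex, lower semicontinuous and subdifferentiable on $H$.
- **(A2)** For each $u\in C$, $g(\cdot,u)$ is sequentially weakly upper semicontinuous on $C$.
- **(A3)** $G:H\to H$ is a contraction with constant $\rho\in[0,1)$.
- **(A4)** There are $c_1,c_2>0$ such that, for all $x,y,z\in H$,
$$g(x,z)-g(x,y)-g(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2 .$$
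- **(A5)** $S\ne\emptyset$, and $g(u,p)\le0$ for all $u\in C$ and $p\in S$.

Assumptions (A1)–(A4) are those of [18]. Assumption (A5) holds whenever $S\neq\emptyset$ and $g$ is pseudomonotone on $C$.

**Lemma 2.1.** *Let $f:H\to\mathbb R$ be convex, let $D\subset H$ be convex, and let $z$ minimize $f+\frac12\|\cdot-w\|^2$ over $D$. Then*
$$\langle w-z,u-z\rangle\le f(u)-f(z),\qquad\forall u\in D.$$

*Proof.* Compare $z$ with $z+t(u-z)$ for $0<t<1$. By convexity,
$$0\le t\big(f(u)-f(z)\big)+t\langle z-w,u-z\rangle+\tfrac{t^2}{2}\|u-z\|^2 .$$
Divide by $t$ and let $t\to0$. □

The next lemma is Minty's classical argument. It shows that the limit in the main theorem is well defined.

**Lemma 2.2.** *Under (A1)–(A3) and (A5), the set $S$ is closed and convex, and there is a unique point $p=P_SG(p)$. It satisfies*
$$\langle G(p)-p,v-p\rangle\le0,\qquad\forall v\in S. \tag{2}$$

*Proof.* The set $M=\{v\in C:g(u,v)\le0,\ \forall u\in C\}$ is closed and convex by (A1), and it contains $S$ by (A5). Conversely, let $v\in M$ and $u\in C$, and put $u_t=v+t(u-v)$ for $0<t<1$. Then
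$$0=g(u_t,u_t)\le t\,g(u_t,u)+(1-t)g(u_t,v)\le t\,g(u_t,u).$$
Thus $g(u_t,u)\ge0$, and (A2) gives $g(v,u)\ge0$ as $t\to0$. Hence $S=M$. The contraction $P_SG$ has a unique fixed point $p$, and (2) is the characterization of the projection. □

## 3. Main results

We first recall the algorithm. Our $x_k,w_k,y_k,z_k$ are the $\epsilon^k,\alpha^k,\gamma^k,\eta^k$ of [18].

**Algorithm MVISE**

**Initialization.** Take $x_0,x_1\in H$ and parameters
$$0<b_k\le b<\frac1{2\max\{c_1,c_2\}},\qquad r\in(0,1],\qquad n_k\ge0,\qquad d_k\in(0,1].$$

**Step 1.** For $k\ge1$, put
$$w_k=d_kG(x_k)+(1-d_k)\big(x_k+n_k(x_k-x_{k-1})\big),$$
$$y_k=\operatorname{argmin}_{u\in C}\{b_kg(w_k,u)+\tfrac12\|u-w_k\|^2\}.$$

**Step 2.** Take $\delta_k\in\partial_2g(w_k,y_k)$ with $w_k-b_k\delta_k-y_k\in N_C(y_k)$, and put
$$\Gamma_k=\{u\in H:\langle w_k-b_k\delta_k-y_k,u-y_k\rangle\le0\},$$
$$z_k=\operatorname{argmin}_{u\in\Gamma_k}\{b_kg(y_k,u)+\tfrac12\|u-w_k\|^2\}.$$

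**Step 3.** Put $x_{k+1}=(1-r)w_k+rz_k$.

A finite lower semicontinuous convex function on $H$ is continuous. The minimizers therefore exist and are unique, and $\delta_k$ exists by the subdifferential sum rule; see [3]. The choice of $\delta_k$ gives $C\subset\Gamma_k$.

The parameters are subject to two conditions.

- **(B1)** $\sum_kd_k=\infty$ and $d_k/b_k^2\to0$.
- **(B2)** $\dfrac{n_k}{d_k}\|x_k-x_{k-1}\|\to0$.

Since $b_k\le b$, condition (B1) implies $d_k\to0$. When $\inf_kb_k>0$, it reduces to the usual requirements $\sum_k d_k=\infty$ and $d_k\to0$.

Put
$$e_k=\big(\|w_k-y_k\|^2+\|y_k-z_k\|^2\big)^{1/2},\qquad \mu=r\big(1-2b\max\{c_1,c_2\}\big)>0 .$$
The following is the usual extragradient estimate; compare [8, 16].

**Lemma 3.1.** *Under (A1) and (A4), for all $u\in C$ and $k\ge1$,*
$$\|x_{k+1}-u\|^2+\mu e_k^2\le\|w_k-u\|^2+2rb_k\,g(y_k,u), \tag{3}$$
$$g(y_k,u)\ge-\frac{2e_k}{b_k}\|w_k-u\|. \tag{4}$$

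*Proof.* Since $z_k\in\Gamma_k$ and $\delta_k\in\partial_2g(w_k,y_k)$,
$$\langle w_k-y_k,z_k-y_k\rangle\le b_k\langle\delta_k,z_k-y_k\rangle\le b_k\big(g(w_k,z_k)-g(w_k,y_k)\big). \tag{5}$$
Since $u\in\Gamma_k$, Lemma 2.1 gives
$$\langle w_k-z_k,u-z_k\rangle\le b_k\big(g(y_k,u)-g(y_k,z_k)\big). \tag{6}$$
Add (5) and (6) and multiply by $2$. Expanding the inner products on the left and using (A4) on the right, we get
$$e_k^2+\|z_k-u\|^2-\|w_k-u\|^2\le2b_kg(y_k,u)+2b\max\{c_1,c_2\}\,e_k^2 .$$
Now (3) follows from $\|x_{k+1}-u\|^2\le(1-r)\|w_k-u\|^2+r\|z_k-u\|^2$. In turn, (3) gives
$$2rb_kg(y_k,u)\ge\|x_{k+1}-u\|^2-\|w_k-u\|^2\ge2r\langle z_k-w_k,w_k-u\rangle .$$
As $\|z_k-w_k\|\le2e_k$, this proves (4). □

**Theorem 3.2.** *Assume (A1)–(A5), (B1) and (B2). Then the sequence $\{x_k\}$ generated by MVISE converges strongly to the point $p=P_SG(p)$.*

*Proof.* Put $s_k=\|x_k-p\|^2$, $t_k=\|w_k-p\|^2$ and $\tau_k=(1-\rho)d_k\in(0,1]$. By (3) with $u=p$ and by (A5),
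$$s_{k+1}\le t_k-\mu e_k^2. \tag{7}$$
Let
$$q_k=G(p)-p+(1-d_k)\frac{n_k}{d_k}(x_k-x_{k-1}),$$
so that $q_k\to G(p)-p$ by (B2). The vector
$$w_k-p-d_kq_k=d_k\big(G(x_k)-G(p)\big)+(1-d_k)(x_k-p)$$
has norm at most $(1-\tau_k)\|x_k-p\|$. Squaring and discarding $d_k^2\|q_k\|^2$, we obtain
$$t_k\le(1-\tau_k)^2s_k+2d_k\langle q_k,w_k-p\rangle. \tag{8}$$

Let $K=\{k:s_{k+1}>(1-\tau_k)s_k\}$. For $k\in K$, (7) gives $(1-\tau_k)s_k\le t_k-\mu e_k^2$. Insert this in (8) and divide by $d_k$:
$$(1-\rho)\|w_k-p\|^2+\mu(1-\tau_k)\frac{e_k^2}{d_k}\le2\langle q_k,w_k-p\rangle,\qquad k\in K. \tag{9}$$

We claim that for each $\varepsilon>0$ only finitely many $k\in K$ have $t_k>\varepsilon$. Suppose not, and let $k\to\infty$ through such indices. By (9), $\|w_k-p\|\le2\|q_k\|/(1-\rho)$, so we may assume that $w_k\rightharpoonup v$. The right side of (9) is then bounded and $\tau_k\to0$, so $e_k^2=O(d_k)$. By (B1), $e_k\to0$ and $e_k/b_k\to0$. Hence $y_k\rightharpoonup v$, and $v\in C$ because $C$ is weakly closed. By (A2) and (4),
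$$g(v,u)\ge\limsup g(y_k,u)\ge0,\qquad\forall u\in C,$$
that is, $v\in S$. Passing to the limit in (9) and using (2), we find
$$(1-\rho)\varepsilon\le2\langle G(p)-p,v-p\rangle\le0 .$$
This contradiction proves the claim.

Fix $\varepsilon>0$. By the claim and (7), there is $N$ such that $s_{k+1}\le\varepsilon$ for all $k\in K$ with $k\ge N$. By the definition of $K$, it follows that
$$s_{k+1}\le\max\{\varepsilon,(1-\tau_k)s_k\},\qquad\forall k\ge N.$$
By induction,
$$s_{m+1}\le\max\Big\{\varepsilon,\ s_N\prod_{k=N}^m(1-\tau_k)\Big\},\qquad\forall m\ge N.$$
The product tends to $0$ because $\sum_k\tau_k=\infty$. Thus $\limsup_m s_m\le\varepsilon$ for every $\varepsilon>0$, and $x_k\to p$. □

**Remark 3.3.** (i) In [18] it is also assumed that $r\le\frac12$, that $\{d_k\}$ is nonincreasing, and that $\{n_k\}$ is nondecreasing with supremum less than $\frac13$. None of these was used. In particular, (B2) can be enforced during the computation by choosing $n_k$ with $n_k\|x_k-x_{k-1}\|\le d_k^2$.

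(ii) For $G\equiv x_0$ one obtains the Halpern variant MHISE of [18]. Under the same assumptions, its iterates converge strongly to $P_Sx_0$.

(iii) Absorbing a perturbation into a convergent anchor, as we did with $q_k$, is a known device; see Aoyama [1, Lemma 4.3]. The closing product estimate is the one that underlies Xu's lemma [17].

We now show that the two corrections cannot be omitted. The assumption labelled (A5) in [18] asks that $g(x,\cdot)$ be continuous at some point of $C$ *or* that $g$ be pseudomonotone with $\operatorname{int}C\ne\emptyset$. Its first alternative already follows from (A1).

**Example 3.4.** Let $H=C=\mathbb R$ and $g(x,y)=\sigma x(y-x)$ with $\sigma=\pm1$. Then $S=\{0\}$ and
$$g(x,z)-g(x,y)-g(y,z)=\sigma(x-y)(z-y),$$
so (A4) holds with $c_1=c_2=\frac12$. Take $G\equiv1$, $r=\frac12$, $n_k=0$, $d_k=\frac1{k+1}$, $x_0=x_1=1$ and $0<b_k\le\frac12$. Every hypothesis printed in [18] is satisfied. Here $\Gamma_k=\mathbb R$, and the algorithm reads
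$$w_k=d_k+(1-d_k)x_k,\qquad x_{k+1}=\big(1-\tfrac12\sigma b_k+\tfrac12b_k^2\big)w_k .$$

(a) Let $\sigma=1$ and $b_k=d_k$. Then $g$ is pseudomonotone, and among our assumptions only $d_k/b_k^2\to0$ fails. If $x_k\ge\frac12$, then
$$x_{k+1}\ge\tfrac12\big(1-\tfrac12d_k\big)(1+d_k)\ge\tfrac12 .$$
Hence $x_k\ge\frac12$ for all $k$.

(b) Let $\sigma=-1$ and $b_k=\frac12$. Among our assumptions only the inequality in (A5) fails. Now $x_{k+1}=\frac{11}8w_k$, so $x_k\ge1$ for all $k$.

In neither case does $\{x_k\}$ converge to the solution $0$.

## 4. Data classification problem

In [18] the algorithm trains an extreme learning machine by minimizing $\|Lx-T\|^2$ over $x\in\mathbb R^M$, where $L\ne0$ is the hidden layer matrix and $T$ is the target. This is problem (1) with $C=H=\mathbb R^M$ and
$$g(x,y)=\langle L^\top(Lx-T),y-x\rangle .$$
The set $S$ of least squares solutions is nonempty, and
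$$g(x,y)+g(y,x)=-\|L(x-y)\|^2,$$
$$g(x,z)-g(x,y)-g(y,z)=\langle L(x-y),L(z-y)\rangle .$$
Thus $g$ is pseudomonotone, and (A4) holds with $c_1=c_2=\frac12\|L\|^2$. Assumptions (A1) and (A2) are clear.

Take $G(x)=Dx$ with $0\le D<1$. Then (2) says that $p=P_S0$. Consequently, if $b<\|L\|^{-2}$ and (B1) and (B2) hold, MVISE converges to the least squares solution of minimum norm. This conclusion does not cover a constant $d_k$, which is the choice made in the final experiments of [18].

## 5. Conclusion

Under (A1)–(A5), (B1) and (B2), the strong convergence of MVISE follows from the standard extragradient estimate and one inequality on the iterations where the error fails to contract. This proves [18, Theorem 3.6] once pseudomonotonicity and nondegeneracy of the step sizes are included in its statement, and with fewer restrictions on the other parameters. Without either correction the statement is false.
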